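\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\chr}{char}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{Matching Exponents for the Total Complexity of Complex Group Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, in terms of the exponent $\omega$ of matrix multiplication, the exponent of the total arithmetic complexity of every family of complex group algebras. If a finite group $G$ has character degrees $d_1,\dotsc,d_t$, then two elements of $\CC[G]$, given in the group basis, can be multiplied with $(\log\sharp G)^{O(1)}\sum_i d_i^{\omega+\eps}$ operations. This matches the known lower bound $\sum_i d_i^\omega$; the previous upper bound for general groups was $(\sharp G)^{\omega/2+\eps}$. The result holds over every field containing a primitive root of unity of order $\exp G$, and uses the classification of finite simple groups. For solvable groups no roots of unity are needed: over any fixed field whose characteristic does not divide $\sharp G$, the total complexity is $(\sharp G)^{o(1)}\sum_i d_i^\omega$. All circuits are non-uniform.
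\end{abstract}

\section{Introduction}\label{sec:intro}

An element of a group algebra $k[G]$ is given by its $\sharp G$ coefficients, and the product of two elements is their convolution. We ask how many arithmetic operations this product takes when all operations are counted, and we want the answer for each individual group.

Our starting point is the work of Pospelov~\cite{Posp}, which compares group algebras with matrix multiplication. Let $d_1,\dotsc,d_t$ be the character degrees of $G$. The arguments of~\cite{Posp} place the bilinear complexity of $\CC[G]$ between $\sum_i d_i^\omega$ and $O(\sum_i d_i^{\omega+\eps})$. Like Atkinson~\cite{Atkn} before him, Pospelov is also interested in the total complexity. The estimates for the rank do not settle it, because the rank does not charge for the passage from the group basis to a basis of matrix units. This passage is the Fourier transform on $G$.

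Fast Fourier transforms on nonabelian groups go back to Beth~\cite{Beth}, Clausen~\cite{Clau} and Baum~\cite{Baum}, who treated solvable, symmetric and supersolvable groups. Building on joint work with Hsu~\cite{Hsum}, Umans~\cite{Uman} obtained the bound $O((\sharp G)^{\omega/2+\eps})$ for all groups. This gives the right exponent for multiplication when $G$ has $(\sharp G)^{o(1)}$ conjugacy classes, but it does not improve when the character degrees are small. Recently Cheng~\cite{Chen} found transforms of size $O(\sharp G\log\sharp G)$ for solvable groups and for $SL(2,q)$, so for these groups the matrix products account for essentially the whole cost. To our knowledge, the general case has remained open, even for $PSL(3,q)$ and the Suzuki groups.

Our main result (Theorem~\ref{thm:main}) closes the gap. There is an absolute constant $c$ such that for every $\eps>0$ and every nontrivial finite group $G$, the total complexity $L$ satisfies
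$$
\sum_i d_i^{\omega}\ \le\ L(\CC[G])\ \le\ C_\eps\,(\log\sharp G)^{c}\sum_i d_i^{\omega+\eps}.
$$
The upper bound holds for the Fourier transform as well, and $\CC$ may be replaced by any field with a primitive root of unity of order $\exp G$. Thus total and bilinear complexity have the same exponent on every family of complex group algebras. For example, it is $(2+3\omega)/8$ for $PSL(3,q)$ and $(1+2\omega)/5$ for the Suzuki groups. None of our proofs depends on the value of $\omega$, for which the current upper bound is $9/4$~\cite{Open,Dlsw}.

We then turn to fields without roots of unity, such as $\QQ$ and $\FF_2$. They are the subject of the last theorem and of the second open problem in~\cite{Posp}; for abelian and metacyclic groups in characteristic zero see also~\cite{Gjsc}. Adjoining the missing roots may cost a factor close to $\sharp G$. Moreover, noncommutative division algebras occur, already for the quaternion group over $\QQ$. For solvable groups we show that neither affects the exponent: the total complexity is $(\sharp G)^{o(1)}\sum_i d_i^\omega$ whenever $\chr k\nmid\sharp G$ (Theorem~\ref{thm:fields}).

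The proof of the main result alternates two reductions. The first is Clifford theory, which underlies the algorithms for solvable groups; as in~\cite{Chen}, we apply it to twisted group algebras. The second works for an arbitrary subgroup $H$. It views the Fourier transform as a map of $H$-bimodules and puts every double coset into standard form at only a constant factor of overhead. What remains are matrix products of order at most $[G:H]$. This develops the double subgroup reduction of Hsu and Umans~\cite{Hsum,Uman}; double cosets were used earlier by Maslen and Rockmore~\cite{Maro}. The reduction suffices because every nonabelian simple group has a suitable subgroup whose index is at most a constant times a typical character degree.

We do not settle nonsolvable groups over fields lacking roots of unity. In the modular case we obtain the upper bound for Boolean circuits only.

Sections~\ref{sec:basics} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:structure} proves the structural facts we need, and Sect.~\ref{sec:lower} recalls the lower bound. The algorithms are in Sect.~\ref{sec:upper}.

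\section{Basic Definitions}\label{sec:basics}

Groups are finite, algebras are associative with unity, and logarithms are binary. We write $\kappa(G)$ for the number of conjugacy classes of $G$.

A \emph{twisted group algebra} of $G$ over a field $K$ is an algebra $A$ with a basis $\{u_g\}_{g\in G}$ such that $u_1=1$ and $u_gu_{g'}\in K^*u_{gg'}$. Its elements are always given in this basis. For a subgroup $H$, the span of the $u_g$ with $g\in H$ is denoted by $A_H$.

Except in Sect.~\ref{subsec:modular} we assume $\chr K\nmid\sharp G$. Then $A$ is separable, so over the algebraic closure
$$
\bar K\otimes A\cong\bar K^{d_1\times d_1}\times\dotsm\times\bar K^{d_t\times d_t}.
$$
The $d_i$ are the \emph{degrees} of $A$. For $A=K[G]$ they are the complex character degrees. We have $t\le\kappa(G)$, since the coefficients of a central element on a conjugacy class are determined by any one of them.

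We call $A$ \emph{split} if it is isomorphic to a product of matrix algebras over $K$ itself. Any such isomorphism is a \emph{Fourier transform} of $A$. We call $A$ \emph{totally split} if $A_H$ is split for every subgroup $H$. By Brauer's theorem~\cite{Cure}, $K[G]$ is totally split when $K$ contains a primitive root of unity of order $\exp G$.

\section{Computational Model}\label{sec:model}

A \emph{linear circuit} consists of additions and multiplications by constants of the field. A \emph{bilinear circuit} applies a linear circuit to each of its two inputs, multiplies pairs of the resulting values, and applies a linear circuit to the products. The \emph{total complexity} $L(A)$ is the least number of gates in a bilinear circuit for multiplication in $A$. The least number of product gates is the rank $\rk A$. Circuits may depend arbitrarily on the algebra. A bilinear circuit for matrix multiplication remains valid for matrices over any $K$-algebra.

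We call $M(d)=d^2\mu(d)$ an \emph{admissible bound} if $L(K^{d\times d})\le M(d)$ for all $d$, where $\mu\colon[1,\infty)\to[1,\infty)$ is nondecreasing and $\mu(ax)\le a\mu(x)$ for $a\ge1$. For $\omega<\tau\le3$, the function $C_\tau d^\tau$ is admissible with a suitable constant $C_\tau$. The exponent $\omega$ depends only on the characteristic~\cite[Chap.~15]{Burg}.

Fix an admissible bound. For split $A$, let $F(A)$ be the least size of a linear circuit for a Fourier transform of $A$. Put
$$
D(A)=\sum_i M(d_i),\qquad h(A)=\frac{F(A)}{D(A)}.
$$
The number $D(A)$ is defined for nonsplit $A$ too, and $D(A)\ge\dim A$. We use three standard facts.

\begin{enumerate}
\item[(A)] A fixed $w\times w$ matrix can be applied to $s$ vectors with at most $\lceil s/w\rceil M(w)\le(ws+w^2)\mu(w)$ operations.

\item[(B)] If a Fourier transform $(\rho_i)_i$ has a circuit of size $s$, its inverse has one of size $O(s+\sharp G)$. Indeed, the coefficient of $u_g$ in $x$ is $(\sharp G)^{-1}\sum_i d_i\operatorname{tr}\rho_i(xu_g^{-1})$. So the inverse equals the transpose up to permuting and scaling coordinates, and the transposition principle~\cite[Chap.~13]{Burg} applies. In particular, $L(A)=O(F(A)+D(A))$.

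\item[(C)] For polynomials of degree $O(n)$ over a commutative ring, multiplication, reduction modulo a fixed monic polynomial, and evaluation at $n$ fixed points take $O(n\log^3 2n)$ operations. Over a field the same holds for Chinese remaindering with fixed moduli, in both directions~\cite{Caka,Gage}. Hence a circuit over a simple extension of degree $n$ can be simulated over the ground field at a factor $O(n\log^3 2n)$.
\end{enumerate}

\section{Structure of Group Algebras}\label{sec:structure}

Let $A$ be a twisted group algebra of $G$, and let $H$ be a subgroup of index $n$. Over $\bar K$, let $m_{\rho\sigma}$ be the multiplicity of an irreducible representation $\sigma$ of $A_H$ in an irreducible representation $\rho$ of $A$. Put $w_{\sigma\sigma'}=\sum_\rho m_{\rho\sigma}m_{\rho\sigma'}$.

\begin{lemma}\label{lem:branch}
\begin{enumerate}
\item $nD(A_H)\le D(A)$.
\item Every $w_{\sigma\sigma'}$ is at most $n$, and
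$$
\sum_{\sigma,\sigma'}w_{\sigma\sigma'}d_\sigma d_{\sigma'}=\sharp G,\qquad
\sum_{\sigma,\sigma'}w_{\sigma\sigma'}^2\le\kappa(G)n^2 .
$$
\item If $\kappa(G)n^2\le a\,\sharp G$ with $a\ge1$, then $\sharp G\,\mu(n)\le2\sqrt{2a}\,D(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Counting dimensions of restricted and induced modules gives
\begin{equation}\label{eq:frob}
\sum_\sigma m_{\rho\sigma}d_\sigma=d_\rho,\qquad\sum_\rho m_{\rho\sigma}d_\rho=nd_\sigma .
\end{equation}

1. If $m_{\rho\sigma}\ne0$ then $d_\sigma\le d_\rho$. Therefore
$$
nD(A_H)=\sum_{\rho,\sigma}m_{\rho\sigma}d_\rho d_\sigma\,\mu(d_\sigma)\le\sum_\rho d_\rho^2\,\mu(d_\rho)=D(A).
$$

2. By~\eqref{eq:frob} the first sum equals $\sum_\rho d_\rho^2$. The matrix $(w_{\sigma\sigma'})$ is symmetric and nonnegative, and the positive vector $(d_\sigma)$ is an eigenvector with eigenvalue $n$. So its spectral norm is $n$, which bounds its entries. Its rank is at most the number of $\rho$, hence at most $\kappa(G)$. The sum of its squared entries, being the sum of its squared eigenvalues, is at most $\kappa(G)n^2$.

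3. The components with $d_\rho^2<\sharp G/(2\kappa(G))$ have total dimension less than $\sharp G/2$. All others satisfy $n\le\sqrt{2a}\,d_\rho$, and so $\mu(n)\le\sqrt{2a}\,\mu(d_\rho)$.
\qed
\end{proof}

The next lemma is classical Clifford theory~\cite{Cure}. We need the explicit form of the isomorphism.

\begin{lemma}\label{lem:clifford}
Let $N$ be a normal subgroup of $G$, and let $e$ be a central idempotent of $A_N$ with $eA_N\cong K^{\theta\times\theta}$. Let $I$ be the stabilizer of $e$ in $G$, let $f$ be the sum of the $a=[G:I]$ conjugates of $e$, and put $d=a\theta$. Then $fA\cong C^{d\times d}$, where $C$ is a twisted group algebra of $I/N$. If $A$ is totally split, so is $C$.

For fixed $g\in G$ and variable $y\in A_N$, the coordinates of the image of $fyu_g$ are zeros and the entries of $a$ matrices $P\sigma(y)P'$. Here $\sigma$ runs over the irreducible representations of $fA_N$, and $P,P'$ are invertible and depend only on $g$ and $\sigma$. Different cosets $Ng$ occupy different coordinates.
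\end{lemma}

\begin{proof}
Let $g_1,\dotsc,g_a$ represent the left cosets of $I$. Since $eu_ge=0$ for $g\notin I$, the map
\begin{equation}\label{eq:blocks}
x\mapsto\bigl(e\,u_{g_i}^{-1}x\,u_{g_j}e\bigr)_{i,j}
\end{equation}
is an isomorphism $fA\to(eA_I)^{a\times a}$. Next, $eA_I=eA_N\otimes C$, where $C$ is the centralizer of the matrix algebra $eA_N$. For $g\in I$, conjugation by $u_g$ acts on $eA_N$ as conjugation by a unit $J_g\in eA_N$. The elements $v_{gN}=J_g^{-1}eu_g$, one for each coset, form a basis of $C$ that makes it a twisted group algebra of $I/N$. For $N\subseteq H\subseteq I$, the algebra $(C_{H/N})^{\theta\times\theta}\cong eA_H$ is a direct factor of $A_H$. This proves the assertion on splitting.

For $x=yu_g$, the entry $(i,j)$ of~\eqref{eq:blocks} vanishes unless $g'=g_i^{-1}gg_j\in I$. For each $i$ this holds for exactly one $j$. The entry is then the product of $e\,u_{g_i}^{-1}y\,u_{g_i}$, a fixed unit of $eA_N$, and $v_{g'N}$. The first factor is a fixed conjugate of $\sigma(y)$, where $\sigma$ belongs to the $i$th conjugate of $e$. Finally, the triple $(i,j,g'N)$ determines $gN$.
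\qed
\end{proof}

The classification of finite simple groups is used only in the following lemma.

\begin{lemma}\label{lem:simple}
There is an absolute constant $a_0$ such that every nonabelian finite simple group $S$ has a proper subgroup $H$ with
$$
\kappa(S)\,[S:H]^2\le a_0\,\sharp S,
$$
all of whose composition factors have order at most $(\sharp S)^{2/3}$.
\end{lemma}

\begin{proof}
Any finite set of groups is covered by taking $H=1$ and enlarging $a_0$.

For the alternating group of degree $m$, take the product of the alternating groups of degrees $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Its index is at most $2^{m+1}$, and $\kappa(S)\le2^m$. Both assertions hold for large $m$.

Let $S$ be of Lie type. It is the central quotient of the group of fixed points of a Steinberg endomorphism on a simply connected simple algebraic group, say of rank $r$ with $\nu$ positive roots and Weyl group $W$. Let $q$ be the absolute value of the eigenvalues of this endomorphism on the character lattice; for the Suzuki and Ree groups the field has $q^2$ elements. Fulman and Guralnick~\cite[Theorem~1.1]{Fugu} bound the class number of the group of fixed points by $27.2\,q^r$. (In the three Suzuki--Ree families it is $q^2+3$, $q^2+8$ and $q^4+4q^2+17$.) Hence $\kappa(S)\le27.2\,q^r$. For the order formulas used below see~\cite{Cart}.

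Suppose first that $r$ is large, so that $S$ is classical with a natural module of dimension $m$. Let $H$ stabilize a subspace of dimension $\lfloor m/4\rfloor$, totally singular if there is a form. As $m\to\infty$, uniformly in $q$, we have $\kappa(S)=(\sharp S)^{o(1)}$. The index of $H$ is $(\sharp S)^{3/16+o(1)}$ in the linear case and $(\sharp S)^{5/16+o(1)}$ otherwise. The largest composition factor of $H$ has order $(\sharp S)^{9/16+o(1)}$ and $(\sharp S)^{1/4+o(1)}$, respectively. So both assertions hold once $r$ exceeds an absolute constant $r_0$.

For $r\le r_0$, let $H$ be a Borel subgroup. The Bruhat decomposition gives $[S:H]\le\sharp W\,q^\nu$, while $\sharp S=\Theta(q^{r+2\nu})$. This proves the inequality. The group $H$ is solvable, and every prime dividing its order is at most $(q+1)^r$. Since $\nu\ge r$, this is at most $(\sharp S)^{2/3}$ with finitely many exceptions.
\qed
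\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bound we want to match is known. It appears in this form in~\cite[Sect.~6]{Posp}.

\begin{theorem}[\cite{Schn,Posp}]\label{thm:lower}
If $\chr k\nmid\sharp G$, then $L(k[G])\ge\rk k[G]\ge\sum_i d_i^\omega$.
\end{theorem}

\begin{proof}
Extending the field does not increase the rank, so we may assume that $k$ is algebraically closed. If all $d_i$ equal $1$, use $\rk k[G]\ge\sharp G$. Otherwise the inequality is Sch\"onhage's $\tau$-theorem for $\prod_i k^{d_i\times d_i}$.
\qed
\end{proof}

An arbitrary division-free circuit for a bilinear map needs at least half as many nonscalar multiplications as the rank~\cite[Chap.~14]{Burg}. Up to a factor $2$, the bound therefore holds for such circuits as well.

\section{Upper Bounds}\label{sec:upper}

\subsection{Split Case}\label{subsec:split}

All implied constants in this subsection are absolute. We first show that the ratio $h$ is essentially subadditive in group extensions.

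\begin{lemma}\label{lem:normal}
Let $A$ be a totally split twisted group algebra of $G$, and let $N$ be a normal subgroup. There are totally split twisted group algebras $C_j$ of subgroups of $G/N$, and an isomorphism $A\to\prod_jC_j^{n_j\times n_j}$ computable with $(h(A_N)+3)D(A)$ operations. Its inverse costs at most a constant times this bound. Moreover,
$$
h(A)\le h(A_N)+3+\max_j h(C_j).
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:clifford} to each orbit of primitive central idempotents of $A_N$. For every coset, scale the $\sharp N$ coordinates to write the input as $yu_g$, transform $y$, and multiply by the matrices $P$ and $P'$. In total this takes at most $[G:N](F(A_N)+3D(A_N))$ operations, and Lemma~\ref{lem:branch} gives the stated bound. The inverse is obtained by reversing the steps and using~(B).

Now transform each of the $n_j^2$ entries in $C_j$. The degrees of $A$ are $n_j$ times those of the $C_j$, so $\sum_jn_j^2D(C_j)\le D(A)$. This stage thus costs at most $D(A)\max_jh(C_j)$.
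\qed
\end{proof}

The next lemma is the main step. It makes no assumption on the number or the sizes of the double cosets.

\begin{lemma}\label{lem:double}
Let $A$ be a totally split twisted group algebra of $G$, and let $H$ be a subgroup of index $n$. Suppose that $h(A_Q)\le h_0$ for all subgroups $Q\subseteq H$. Then
$$
F(A)\le O\bigl((h_0+1)D(A)\bigr)+\bigl(\sharp G+\kappa(G)n^2\bigr)\mu(n).
$$
\end{lemma}

\begin{proof}
Put $R=A_H$ and fix an optimal Fourier transform $(\sigma)_\sigma$ of $R$. Let $V_{\sigma\sigma'}$ be the space of $d_\sigma\times d_{\sigma'}$ matrices with the bimodule structure $r\cdot X\cdot r'=\sigma(r)X\sigma'(r')$. These are all the simple $R$-bimodules, and their endomorphisms are scalars. By \emph{standard coordinates} on a bimodule we mean an isomorphism onto a direct sum of copies of the $V_{\sigma\sigma'}$. We first compute standard coordinates on $A$, one double coset at a time.

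Fix $g\in G$. Let $Q=H\cap g^{-1}Hg$ and $S=A_Q$, and let $g_1,\dotsc,g_b$ represent the cosets $Qg_j$ in $H$. The map $r\otimes r'\mapsto ru_gr'$ identifies $R\otimes_SR$ with the span of $HgH$. Here $s\in S$ acts on the first factor by right multiplication with $u_gsu_g^{-1}$. After scaling coordinates, the input has the form
$$
\sum_{j=1}^b r_j\otimes u_{g_j},\qquad r_j\in R .
$$
Fix an optimal Fourier transform $(\pi)_\pi$ of $S$. Let $U_\pi$ be the right $S$-module of row vectors of length $d_\pi$, and let $E_\pi=U_\pi\otimes_SR$. We write an element $\sum_jv_j\otimes u_{g_j}$ of $E_\pi$ as the tuple $(v_1,\dotsc,v_b)$.

\emph{Step 1: the left factor.}
Transform $r_1,\dotsc,r_b$. Multiply each $\sigma(r_j)$ on the right by a fixed matrix that brings $s\mapsto\sigma(u_gsu_g^{-1})$ into block diagonal form with blocks $\pi(s)$. This costs $b(F(R)+D(R))$.

The resulting matrices are divided into strips of $d_\pi$ columns, and each row of a strip is a copy of $U_\pi$. Collecting the same row for $j=1,\dotsc,b$ gives an element of $E_\pi$. Our bimodule is thus identified with a direct sum, over the strips, of bimodules $K^{d_\sigma}\otimes_KE_\pi$. Since $R$ is a free right $S$-module of rank $b$, there are exactly $bd_\pi$ rows of type $\pi$. We divide the rows into $b$ batches, each containing $d_\pi$ rows of type $\pi$ for every $\pi$.

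\emph{Step 2: the right factor.}
A batch is an element of $\bigoplus_\pi E_\pi^{d_\pi}\cong S\otimes_SR=R$. Explicitly, the $j$th components of its tuples are the rows of the Fourier transform of an element $s_j\in S$. Compute $s_1,\dotsc,s_b$ by~(B), form $r=\sum_js_ju_{g_j}$, and transform $r$. Then multiply each $\sigma'(r)$ on the left by a fixed matrix $P_{\sigma'}$ such that $P_{\sigma'}\sigma'(s)P_{\sigma'}^{-1}$ is block diagonal with blocks $\pi(s)$ for $s\in S$.

A block of rows of type $\pi$ in $P_{\sigma'}\sigma'(r)$ equals $\sum_j\pi(s_j)Y_j$, where $Y_j$ is the same block of the fixed matrix $P_{\sigma'}\sigma'(u_{g_j})$. Its $i$th row is $\sum_jv_jY_j$, where $(v_1,\dotsc,v_b)$ is the $i$th tuple of type $\pi$ in the batch. So the tuples do not interact, and every tuple of type $\pi$ undergoes the same map
$$
\varphi_\pi\colon E_\pi\to\bigoplus_{\sigma'}\bigl(K^{1\times d_{\sigma'}}\bigr)^{m_{\sigma'\pi}},
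$$
where $m_{\sigma'\pi}$ is the multiplicity of $\pi$ in $\sigma'$. This map is an isomorphism of right $R$-modules, because $r\mapsto(P_{\sigma'}\sigma'(r))_{\sigma'}$ is one.

After processing all batches we have therefore applied $\mathrm{id}\otimes\varphi_\pi$ to every summand $K^{d_\sigma}\otimes E_\pi$. The result is in standard coordinates. Since $bD(S)\le D(R)$, the two steps cost
$$
O\bigl(b(F(R)+D(R))+b^2(F(S)+\sharp Q)\bigr)=O\bigl((h_0+1)\,b\,D(R)\bigr).
$$
The double coset has $b\,\sharp H$ elements, so the numbers $b$ add up to $n$. By Lemma~\ref{lem:branch}, all double cosets together cost $O((h_0+1)D(A))$.

\emph{Step 3: the multiplicity spaces.}
Choose the irreducible matrix representations $\rho$ of $A$ so that their restrictions to $R$ are block diagonal with blocks $\sigma$. The matrix entries are then standard coordinates on $\prod_\rho K^{d_\rho\times d_\rho}$, and $V_{\sigma\sigma'}$ occurs $w_{\sigma\sigma'}$ times.

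The Fourier transform $(\rho)_\rho$ is an isomorphism of $R$-bimodules. By Schur's lemma, in standard coordinates it applies one fixed matrix of order $w_{\sigma\sigma'}$ to $d_\sigma d_{\sigma'}$ vectors, for each pair $(\sigma,\sigma')$. By~(A) and Lemma~\ref{lem:branch} this costs at most
$$
\sum_{\sigma,\sigma'}\bigl(w_{\sigma\sigma'}d_\sigma d_{\sigma'}+w_{\sigma\sigma'}^2\bigr)\mu(n)\le\bigl(\sharp G+\kappa(G)n^2\bigr)\mu(n)
$$
operations.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $c$ with the following property. For every admissible bound $M$ and every totally split twisted group algebra $A$ of a group $G\ne1$,
$$
F(A),\ L(A)\ \le\ C(\log\sharp G)^c\sum_iM(d_i).
$$
In particular, this holds for $A=k[G]$ whenever $k$ contains a primitive root of unity of order $\exp G$.
\end{theorem}

\begin{proof}
Let $G$ be nonabelian simple, and take $H$ from Lemma~\ref{lem:simple}. By part~3 of Lemma~\ref{lem:branch}, the last term in Lemma~\ref{lem:double} is $O(D(A))$. So there is an absolute constant $c_0$ with
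\begin{equation}\label{eq:simple}
h(A)\le c_0\Bigl(1+\max_{Q\subseteq H}h(A_Q)\Bigr).
\end{equation}
Choose $c_1\ge2$ such that $c_0(2/3)^{c_1}\le1/2$.

For any $G\ne1$, let $\lambda(G)$ be the logarithm of the largest order of a composition factor of $G$. It does not increase on passing to subgroups or quotients. We prove by induction on $\sharp G$ that, for a sufficiently large absolute constant $\gamma\ge2(c_0+3)$,
\begin{equation}\label{eq:ind}
h(A)+3\le\gamma\,\lambda(G)^{c_1}\log\sharp G .
\end{equation}

If $G$ has prime order $\ell$, then $A\cong K[x]/(x^\ell-a)$ with $a\in K^*$, and the Fourier transform is evaluation at $\ell$ points. By~(C) we have $h(A)=O(\log^3\ell)$, which gives~\eqref{eq:ind}.

Suppose that $G$ has a normal subgroup $N\ne1,G$. In Lemma~\ref{lem:normal} we have
$$
h(A_N)+3\le\gamma\lambda(G)^{c_1}\log\sharp N,\qquad h(C_j)+3\le\gamma\lambda(G)^{c_1}\log[G:N].
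$$
The second inequality also holds if the group of $C_j$ is trivial, since then $h(C_j)=0$. Adding the two inequalities gives~\eqref{eq:ind}.

Finally, let $G$ be nonabelian simple. Every nontrivial $Q\subseteq H$ has $\lambda(Q)\le\frac23\lambda(G)$. So~\eqref{eq:simple} yields $h(A)\le c_0+\frac12\gamma\lambda(G)^{c_1}\log\sharp G$, and~\eqref{eq:ind} follows.

The theorem now holds with $c=c_1+1$, by $\lambda(G)\le\log\sharp G$ and~(B).
\qed
\end{proof}

\begin{corollary}\label{cor:exp}
\begin{enumerate}
\item For every family of groups of unbounded orders,
$$
\inf\bigl\{x: L(\CC[G])=O((\sharp G)^x)\bigr\}=\limsup_{\sharp G\to\infty}\frac{\log\sum_id_i^\omega}{\log\sharp G}.
$$
The same number is the rank-exponent of the family in the sense of~\cite{Posp}.
\item For the simple groups of a fixed Lie type, with $r$ and $\nu$ as in the proof of Lemma~\ref{lem:simple}, this exponent is $(r+\nu\omega)/(r+2\nu)$.
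\end{enumerate}
\end{corollary}

\begin{proof}
1. Combine Theorems~\ref{thm:lower} and~\ref{thm:main}, using $\sum_id_i^\tau\le(\sharp G)^{(\tau-\omega)/2}\sum_id_i^\omega$ for $\tau>\omega$.

2. All degrees are $O(q^\nu)$ by a theorem of Seitz~\cite{Seit}. There are $O(q^r)$ of them, and their squares add up to $\Theta(q^{r+2\nu})$. Hence $\sum_id_i^\omega=\Theta(q^{r+\nu\omega})$.
\qed
\end{proof}

\subsection{Solvable Groups over Arbitrary Fields}\label{subsec:fields}

Without roots of unity we do not compute a Fourier transform. Instead we reduce multiplication directly to many products in smaller algebras. Small field extensions are paid for by performing several products at once. Large cyclic Galois actions are removed by the following lemma. Its proof uses progression-free sets to separate products, as in~\cite{Cowi}. For other reductions of skew polynomial multiplication to matrix multiplication see~\cite{Calb}.

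Throughout this subsection $k$ is a prime field, $\omega<\tau<3$, and $M(d)=C_\tau d^\tau$.

\begin{lemma}\label{lem:skew}
There is an integer $b$, not divisible by $\chr k$, with the following property. Let $K\supseteq k$ contain a primitive $b$th root of unity, and let $\psi$ be an automorphism of a $K$-algebra $C$. Then two elements of degree less than $m$ in the skew polynomial ring $C[X;\psi]$ can be multiplied with $O(m^{\tau-1})$ independent products in $C$ and $O(m^{\tau-1})$ additions, multiplications by scalars, and applications of integer powers of $\psi$.
\end{lemma}

\begin{proof}
By~\cite{Sasp} there are sets $\Lambda\subseteq\ZZ/b\ZZ$ of size $b^{1-o(1)}$ in which $u+v=2w$ implies $u=v=w$. Fix $b\ge3$ so large that $\rk k^{b\times b}\le\sharp\Lambda\cdot\lfloor b^{\tau-1}\rfloor$. Let $\zeta$ be the root of unity.

The ring $C[X;\psi]$ is a free right module over $C[X^b;\psi^b]$ with basis $1,X,\dotsc,X^{b-1}$. Write $[f]$ for the matrix of left multiplication by $f$. The automorphism $\delta\colon cX^j\mapsto\zeta^jcX^j$ is also an endomorphism of this module, and $\delta[f]=[\delta(f)]\delta$. A matrix $Z=\sum_{u\in\ZZ/b\ZZ}[p_u]\delta^u$ satisfies $Z(X^i)=(\sum_u\zeta^{iu}p_u)X^i$, so the $p_u$ can be recovered from it.

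Given $f_u$ and $g_u$ for $u\in\Lambda$, compute the single matrix product
$$
\Bigl(\sum_{u\in\Lambda}[f_u]\delta^u\Bigr)\Bigl(\sum_{v\in\Lambda}[\delta^{-v}(g_v)]\delta^v\Bigr)=\sum_{u,v\in\Lambda}[f_u\,\delta^{u-v}(g_v)]\delta^{u+v}.
$$
For $w\in\Lambda$, the coefficient of $\delta^{2w}$ is $[f_wg_w]$. The entries of the two factors have degree less than $\lceil m/b\rceil+1$ in $X^b$. Hence the number $T(m)$ of operations for $\sharp\Lambda$ products satisfies
$$
T(m)\le b^{\tau-1}T(\lceil m/b\rceil+1)+O(m).
$$
As $\tau>2$, this gives $T(m)=O(m^{\tau-1})$.
\qed
\end{proof}

Fix $0<\eta<1$ and a solvable group $G_0$ of order $n_0>1$, and let $z=\lceil n_0^\eta\rceil$. We write $x\lesssim y$ if $x\le(2\log n_0)^{c'}y$ for some $c'$ depending only on $k$, $\tau$ and $\eta$. The exponents in $z^{O(1)}$ are absolute.

We consider twisted group algebras $A$ of sections $G$ of $G_0$. Their ground fields $K$ are finite extensions of $k$ with at least $z$ elements, containing $\sqrt{-1}$ and the root of unity of Lemma~\ref{lem:skew}. Let $L^*(A)=L(A^z)/z$ be the cost per product of $z$ independent products, counted over the ground field of $A$. Put $h^*(A)=L^*(A)/D(A)$. Note that $L^*(A)\ge\dim A$, and that $s\ge z$ products cost at most $2sL^*(A)$.

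For an elementary abelian normal $\ell$-subgroup $N$ of $G$, define
$$
\wp\colon N\to K^*/(K^*)^\ell,\qquad y\mapsto u_y^\ell .
$$
This is a homomorphism. Indeed, the commutators of the $u_y$ are $\ell$th roots of unity in $K$, so $(u_yu_{y'})^\ell=u_y^\ell u_{y'}^\ell$, except for a possible sign when $\ell=2$, and that sign is a square. Since $\wp$ is invariant under conjugation, $\ker\wp$ is normal in $G$, and $G$ acts trivially on $N/\ker\wp$.

\begin{lemma}\label{lem:step}
Let $N$ be a normal subgroup of $G$ of one of the following kinds:
\begin{enumerate}
\item[\textup{(i)}] $\sharp N\le z$;
\item[\textup{(ii)}] $N$ is elementary abelian and $\wp$ is trivial;
\item[\textup{(iii)}] $N$ has prime order.
\end{enumerate}
Then $h^*(A)\lesssim z^{O(1)}+\max_jh^*(C_j)$ for some twisted group algebras $C_j$ of subgroups of $G/N$ over finite extensions of $K$.
\end{lemma}

\begin{proof}
It suffices to find the $C_j$ and positive numbers $a_j$ with
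\begin{equation}\label{eq:step}
L^*(A)\lesssim\sum_ja_jL^*(C_j)+z^{O(1)}D(A),\qquad\sum_ja_jD(C_j)=D(A).
\end{equation}

\emph{Case} (i).
The $G$-invariant elements of the center of $A_N$ are central in $A$, and they form a product of separable extensions of $K$. Let $K_0$ be one of these fields and $f$ its unity. Over the algebraic closure of $K_0$, the $K_0$-algebra $fA_N$ is a product of matrix algebras permuted transitively by $G$, say $a$ of them of order $\theta$. Put $d=a\theta\le z$.

A simple factor of $fA_N$ has a center of degree at most $a$ over $K_0$. It is split by a separable extension of this center of degree at most $\theta$. So there is an extension $K_1=K_0[x]/(\varphi)$ of degree $n_1\le d$ such that $K_1\otimes_{K_0}fA_N$ has a factor $K_1^{\theta\times\theta}$. The algebra $K_1\otimes_{K_0}fA$ is a direct factor of the twisted group algebra $K_1\otimes_KA$. Lemma~\ref{lem:clifford} therefore gives
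$$
K_1\otimes_{K_0}fA\cong C^{d\times d}.
$$
All these changes of coordinates act on each coset of $N$ separately, so they cost $z^{O(1)}\sharp G$ per element.

One product in $K_1\otimes_{K_0}fA$ yields $s=\lceil n_1/2\rceil$ independent products in $fA$. To see this, interpolate the inputs at $s$ points of $K_0$ by polynomials in $x$ of degree less than $s$. Their product has degree less than $n_1$, so it is unchanged modulo $\varphi$ and can be evaluated at the same points.

Thus $z$ products in $fA$ reduce to $\lceil z/s\rceil$ products in $C^{d\times d}$. These reduce to $O(zd^\tau/n_1)$ products in $C$, and there are at least $z$ of them since $d^2\ge s$. Simulating $K_1$ over $K$ costs a factor $\lesssim n_1[K_0:K]$. We obtain~\eqref{eq:step} with weight $[K_0:K]d^\tau$ for $C$, because the factor $fA$ contributes exactly $[K_0:K]d^\tau D(C)$ to $D(A)$.

\emph{Case} (ii), \emph{when $K$ contains a primitive $\ell$th root of unity $\zeta$.}
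We may scale the $u_y$ so that $u_y^\ell=1$. In any subgroup of $N$, choose a basis consisting of hyperbolic pairs and a basis of the radical for the commutator form. The corresponding subalgebra is a tensor product of copies of $K[x]/(x^\ell-1)$ and of
$$
K\langle x,x'\rangle/(x^\ell-1,\ x'^\ell-1,\ xx'-\zeta x'x)\cong K^{\ell\times\ell}.
$$
So $A_N$ is totally split, and $h(A_N)\lesssim1$ by Theorem~\ref{thm:main}. The computation of the isomorphism in Lemma~\ref{lem:normal} uses only that $A_N$ is split. It gives~\eqref{eq:step} with $a_j=n_j^\tau$.

\emph{The remaining cases.}
We first write $A_N$ as a product of algebras $R=K[x]/(\varphi)$ permuted by $G$.

In case (ii) without $\zeta$, each $u_y$ has a unique scalar multiple with $\ell$th power $1$. These multiples commute and form a $G$-invariant copy of $N$. Hence $A_N=K[N]$ is the product of $K$ and of one copy of $R_0=K[x]/(1+x+\dotsb+x^{\ell-1})$ for each subgroup of index $\ell$. This decomposition and its inverse cost $\lesssim\sharp N$. Indeed, write $N=N'\times\ZZ/\ell\ZZ$, so that $K[N]=K[N']\times R_0[N']$. Treat the first factor recursively, and the second by Fourier transforms of length $\ell$ over $R_0$ with root $x$, using~(C). The stabilizer of a factor $R_0$ acts on it by substitutions $x\mapsto x^i$.

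In case (iii) we may assume that $\wp$ is nontrivial. Then $G$ centralizes $N$ and acts on the single factor $R=A_N=K[x]/(x^\ell-\alpha)$ by multiplying $x$ by $\ell$th roots of unity.

Let $R$ be any of these factors, with unity $e$ and stabilizer $J$, and let $I$ be the kernel of the action of $J$ on $R$. In every case $J/I$ is cyclic, say of order $m$, and permutes the roots of $\varphi$ freely. Let $f$ be the sum of the $a=[G:J]$ conjugates of $e$. As in~\eqref{eq:blocks}, $fA\cong(eA_J)^{a\times a}$. Moreover,
$$
eA_J=\bigoplus_{i=0}^{m-1}CX^i,\qquad C=eA_I,\quad X=eu_g,
$$
where $g$ generates $J/I$.

The isomorphism~\eqref{eq:blocks}, conjugation by any power of $X$, and multiplication by $X^m\in C$ all take monomials $x^iu_{g'}$ to scalar multiples of monomials. Including the reduction modulo $\varphi$, they have linear cost. By Lemma~\ref{lem:skew}, a product in $fA$ reduces to $O(a^\tau m^{\tau-1})$ products in $C$ and $O(a^\tau m^{\tau-1}\dim C)$ further operations.

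Finally, $R$ is central in $C$. Chinese remaindering for $R=\prod_jK_j$ splits $C$, at a cost $\lesssim\dim C$, into twisted group algebras $C_j$ of $I/N$ over the fields $K_j$. This gives the weights $a_j=a^\tau m^{\tau-1}[K_j:K]$. By Lemma~\ref{lem:clifford} over $\bar K$, each orbit of $m$ roots of $\varphi$ contributes one algebra of matrices of order $am$ to $\bar K\otimes fA$, with entries in the specialization of $C$ at any of these roots. So the contribution of $fA$ to $D(A)$ is $(am)^\tau m^{-1}\sum_j[K_j:K]D(C_j)$, as required in~\eqref{eq:step}.
\qed
\end{proof}

\begin{theorem}\label{thm:fields}
For every field $k$ and every $\eps>0$ there is a constant $C$ such that all solvable groups $G$ with $\chr k\nmid\sharp G$ satisfy
$$
\sum_id_i^\omega\le L(k[G])\le C(\sharp G)^\eps\sum_id_i^\omega .
$$
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound we may replace $k$ by its prime field. Take $G_0=G$. A field $K$ with the properties required above has degree $O(\log n_0)$ over $k$, so $L(k[G])\lesssim zL^*(K[G])$.

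Merge consecutive factors of a chief series of $G$ as long as the order of the merged factor stays at most $z$. The result is a normal series of length $O(1/\eta)$ in which every factor has order at most $z$ or is elementary abelian. Subgroups of the quotients by its terms inherit such a series by intersection. We apply Lemma~\ref{lem:step} repeatedly to the lowest factor.

If the lowest factor $N$ has order greater than $z$, we first refine it. Its subgroup $\ker\wp$ is of kind (ii). All subgroups between $\ker\wp$ and $N$ are normal. So we can cut $N/\ker\wp$ into factors of prime order or of order at most $z$, all but one of which have order at least $\sqrt z$. These factors remain of kind (i) or (iii) under intersection and need no further refinement.

Every branch of the recursion thus reaches the trivial group after a number of steps bounded in terms of $\eta$. Consequently $h^*(K[G])\lesssim z^{O(1)}$, and
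$$
L(k[G])\lesssim n_0^{O(\eta)}\sum_id_i^\tau\le n_0^{O(\eta)+(\tau-\omega)/2}\sum_id_i^\omega .
$$
It remains to choose $\eta$ and $\tau-\omega$ small enough.
\qed
\end{proof}

\subsection{Modular Case}\label{subsec:modular}

The constants in Theorem~\ref{thm:main} do not depend on the field. In the Boolean model this lets us change the characteristic.

\begin{corollary}
Let $\tau$ exceed the exponent of matrix multiplication over $\QQ$. For every prime $p$ and every group $G$ with complex character degrees $d_i$, multiplication in $\FF_p[G]$ has Boolean circuits of size $O\bigl((\log(2p\,\sharp G))^{O(1)}\sum_id_i^\tau\bigr)$.
\end{corollary}

\begin{proof}
We may assume $\tau\le3$. Fix a bilinear algorithm over $\QQ$ for one matrix size whose recursive use has exponent less than $\tau$, and let $\Delta$ be a common denominator of its constants. By Linnik's theorem~\cite{Linn} there is a prime $\ell\equiv1\pmod{\Delta p^2\,\sharp G}$ with $\log\ell=O(\log(p\,\sharp G))$. Theorem~\ref{thm:main} applies to $\FF_\ell[G]$ with an admissible bound $O(d^\tau)$ independent of $\ell$.

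Lift the input coefficients to $\{0,\dotsc,p-1\}$. The coefficients of the product in $\ZZ[G]$ are less than $\ell$. So they can be computed in $\FF_\ell[G]$ and then reduced modulo $p$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over the complex numbers, the character degrees and $\omega$ determine the total complexity of a group algebra up to a factor $(\sharp G)^{o(1)}$. For solvable groups this remains true over every field for which the group algebra is semisimple. The following questions are left open.

\begin{enumerate}
\item Does Theorem~\ref{thm:fields} hold for all finite groups? A natural first step is a version of Lemma~\ref{lem:double} that does not need a splitting field.
\item Is $(\sharp G)^{o(1)}\sum_id_i^\omega$ an upper bound for arithmetic circuits, or even for the rank, when the characteristic divides $\sharp G$? The change of characteristic in Sect.~\ref{subsec:modular} is not available in these models.
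\item Can the bound of Theorem~\ref{thm:main} be sharpened to $O(\sharp G\log\sharp G+\sum_iM(d_i))$, as is known for solvable groups over $\CC$~\cite{Chen}?
\end{enumerate}

\end{document}
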